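\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Analysis of Saddle Point Optimization\\ with Approximate Minimization Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akimoto, Miyauchi and Maki studied a saddle point method in which both variables move toward approximate best responses. On strongly convex--concave functions, they proved that the suboptimality error decreases geometrically if the learning rate is below one explicit threshold, and increases if it is above another.
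We give a short proof of both statements, with the same assumptions and constants.
The estimates are read off from a single Taylor expansion of the Nikaido--Isoda function, and the increase follows from the second derivative test.
The proof does not use the implicit function theorem, derivatives of the suboptimality error, or singular value estimates.
It also gives a sharper rate and a convergence bound on closed convex domains.
\end{abstract}

\section{Introduction}

\emph{Robust optimization} asks for a design $x$ that performs well whatever value an uncertain parameter $y$ takes. With a cost function $f$, the task is
\begin{equation}
\min_{x\in\X}\max_{y\in\Y} f(x,y),\qquad \X\subseteq\R^m,\quad \Y\subseteq\R^n. \label{eq:spo}
\end{equation}
When $f$ is computed by a simulator, as in the ship berthing problem of \cite{AMM}, its gradient may be unavailable. One may still have good solvers for each variable separately.

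\paragraph{Saddle Point Optimization}
Akimoto, Miyauchi and Maki \cite{AMM} build a method for \eqref{eq:spo} from two such solvers. One returns an approximate minimizer $\tilde x_t$ of $f(\cdot,y_t)$, and the other an approximate maximizer $\tilde y_t$ of $f(x_t,\cdot)$. With a learning rate $\eta>0$, the next point is
\begin{equation}
(x_{t+1},y_{t+1})=(x_t,y_t)+\eta\,(\tilde x_t-x_t,\ \tilde y_t-y_t). \label{eq:algo}
\end{equation}
Their main result \cite[Theorem~3.3]{AMM} gives explicit constants $\eta^*$ and $\bar\eta$ for strongly convex--concave $f$. The suboptimality error $G$ converges linearly to zero if $\eta<2\eta^*$, and grows at every step if $\eta>2\bar\eta$.

\paragraph{Related Works}
The only earlier proof of this theorem that we know is the one in \cite{AMM}. It differentiates the best-response maps by the implicit function theorem and computes the Hessian of $G$. It then writes $\nabla G$ as an integral of Hessian blocks along an auxiliary segment and cancels the mixed terms. The oracle error is controlled through the greatest singular value of a nonsymmetric block matrix. The preceding conference paper \cite{A} proves a different result, with another oracle condition, another error measure, and a restriction on how much the Hessian varies.

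With exact solvers, \eqref{eq:algo} is the relaxation method \cite{UR,HK} for the function introduced by Nikaido and Isoda \cite{NI}. Hofbauer and Sorin \cite{HS} showed that $G$ decays exponentially under the continuous-time version; see \cite{Gh} for recent extensions. They use convexity to show that the exact best response is a descent direction for $G$. This idea also appears in descent methods for gap functions \cite{M,HK}, and our estimate \eqref{eq:gw} is a two-sided form of it. Global convergence with inexact subproblems is studied in \cite{DPS}. A linear rate for the duality gap at a constant step size is proved in \cite{ZZ} for composite problems, where the coupling is bilinear. To our knowledge, these works do not give the thresholds of \cite{AMM}.

We also borrow two textbook devices. One bounds the slope of a quadratic that lies above a non-negative function by evaluating the quadratic at its minimizer (see, for example, \cite[Section~2.1]{N}). The other adds a parabola and rules out an interior maximum, as in the proof of the weak maximum principle.

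\paragraph{Contributions}
We prove the whole theorem by expanding the Nikaido--Isoda function $\Phi(z,u)$, whose maximum over $u$ is $G(z)$, instead of $G$ itself. The hypotheses of the theorem are bounds on the second derivative of $\Phi$, and $\Phi$ vanishes on the diagonal. As a result, four substitutions into one Taylor formula give the estimates for convergence. The statement on large learning rates needs only the second derivative test in addition. None of the steps of the original proof listed above is required, and no result from the cited papers is used.

The argument has two by-products. It removes a squared condition number from the runtime bound, and it extends to convex constraints, a case left open in \cite[Section~7]{AMM}.

\paragraph{Notation}
We write $z=(x,y)$, $z_t=(x_t,y_t)$ and $\Z=\X\times\Y$. A vector $h\in\R^{m+n}$ is split as $(h_x,h_y)$. The blocks of $\nabla^2 f$ are $H_{x,x}$, $H_{x,y}$, $H_{y,x}=H_{x,y}^\T$ and $H_{y,y}$. The relation $A\preccurlyeq B$ means that $B-A$ is positive semidefinite. We set $\log 0=-\infty$.

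\section{Saddle Point Optimization}

This section collects the definitions. We take $\X=\R^m$ and $\Y=\R^n$ everywhere except in Proposition~\ref{prop:con} and its proof.

\subsection{Min--Max Saddle Point}

\begin{definition}[Min--Max Saddle Point]
We call $(x^*,y^*)\in\Z$ a \emph{global min--max saddle point} of $f$ when $f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$ for all $(x,y)\in\Z$.
\end{definition}

\subsection{Suboptimality Error}

\begin{definition}[Suboptimality Error]
For $z=(x,y)$ and $u=(x',y')$, the \emph{Nikaido--Isoda function} and the \emph{suboptimality error} are
\[
\Phi(z,u)=f(x,y')-f(x',y),\qquad
G(z)=\max_{u\in\Z}\Phi(z,u)=\max_{y'\in\Y}f(x,y')-\min_{x'\in\X}f(x',y).
\]
\end{definition}

Since $\Phi(z,z)=0$, we have $G\ge0$ on $\Z$. Equality holds exactly at the global min--max saddle points.

\subsection{Strongly Convex--Concave Function}

\begin{definition}
We call $f\in\mathcal C^2(\R^m\times\R^n,\R)$ \emph{globally strongly convex--concave} when, for some $\mu>0$, the bounds $\mu I\preccurlyeq H_{x,x}$ and $\mu I\preccurlyeq -H_{y,y}$ hold everywhere.
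\end{definition}

For such $f$, the function $\Phi(z,\cdot)$ is strongly concave, so it has a unique maximizer. The interaction between $x$ and $y$ is measured by the Schur complements
\[
G_{x,x}=H_{x,x}+H_{x,y}(-H_{y,y})^{-1}H_{y,x},\qquad
G_{y,y}=-H_{y,y}+H_{y,x}H_{x,x}^{-1}H_{x,y}.
\]
We keep these symbols from \cite{AMM}, but need no relation between them and derivatives of $G$.

\section{Oracle-based Saddle Point Optimization}

We state the requirement on the solvers, then the theorem, and then discuss what the new proof adds.

\subsection{Approximate Minimization Oracle}

Each oracle must reduce the optimality gap of its own subproblem by a factor $\epsilon$. Applied to the two calls in \eqref{eq:algo}, Assumption~3.2 of \cite{AMM} reads as follows.

\begin{assumption}\label{as:oracle}
For a precision $\epsilon\in[0,1)$ and every $t$, the output $\tilde z_t=(\tilde x_t,\tilde y_t)\in\Z$ satisfies
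\begin{align*}
f(\tilde x_t,y_t)-\min_{x\in\X}f(x,y_t)&\le\epsilon\,\Big(f(x_t,y_t)-\min_{x\in\X}f(x,y_t)\Big),\\
\max_{y\in\Y}f(x_t,y)-f(x_t,\tilde y_t)&\le\epsilon\,\Big(\max_{y\in\Y}f(x_t,y)-f(x_t,y_t)\Big).
\end{align*}
\end{assumption}

We use only the sum of these two inequalities, which is
\begin{equation}
G(z_t)-\Phi(z_t,\tilde z_t)\le\epsilon\,G(z_t). \label{eq:oracle}
\end{equation}

\subsection{Analysis on Strongly Convex--Concave Functions}

The next result is Theorem~3.3 of \cite{AMM}. We have multiplied out the matrix square roots in its hypotheses and introduced the abbreviations $\kappa$ and $\delta$. Appendix~\ref{app:main} contains the complete proof.

\begin{theorem}[Akimoto, Miyauchi and Maki]\label{thm:main}
Let $f\in\mathcal C^2(\R^m\times\R^n,\R)$ be globally strongly convex--concave, and let $H^*_{x,x}$ and $H^*_{y,y}$ be its diagonal Hessian blocks at the global min--max saddle point. Assume that, for constants $0<\alpha_H\le\beta_H$ and $0<\alpha_G\le\beta_G$, the following hold at every point:
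\begin{enumerate}
\item[(1)] $\alpha_H H^*_{x,x}\preccurlyeq H_{x,x}\preccurlyeq\beta_H H^*_{x,x}$;
\item[(2)] $\alpha_H(-H^*_{y,y})\preccurlyeq -H_{y,y}\preccurlyeq\beta_H(-H^*_{y,y})$;
\item[(3)] $\alpha_G H^*_{x,x}\preccurlyeq G_{x,x}\preccurlyeq\beta_G H^*_{x,x}$;
\item[(4)] $\alpha_G(-H^*_{y,y})\preccurlyeq G_{y,y}\preccurlyeq\beta_G(-H^*_{y,y})$.
\end{enumerate}
Let $z_t$ follow \eqref{eq:algo} under Assumption~\ref{as:oracle} with $\epsilon<\alpha_H^5/(\beta_H^4\beta_G)$. Put $\kappa=\beta_H/\alpha_H$, $\delta=\sqrt{\epsilon\beta_G/\alpha_H}$, and
\begin{gather*}
\eta^*=\frac{\alpha_H}{\kappa\beta_G}\cdot\frac{1-\kappa^2\delta}{(1+\sqrt\epsilon)^2},\qquad
\bar\eta=\frac{\kappa\beta_H}{\alpha_G}\cdot\frac{1+\delta}{(1-\sqrt{\kappa\epsilon})^2},\\
\gamma=-\frac{2\eta}{\kappa}(1-\kappa^2\delta)+\eta^2(1+\sqrt\epsilon)^2\frac{\beta_G}{\alpha_H}.
\end{gather*}
\begin{enumerate}
\item[(a)] If $0<\eta<2\eta^*$, then $\gamma<0$, and $\log G(z_{t+1})-\log G(z_t)<\gamma$ whenever $G(z_t)>0$. For every $z_0$ and $\zeta\in(0,1)$, the first time $T_\zeta$ at which $G(z_t)\le\zeta G(z_0)$ is at most $\lceil\log(1/\zeta)/|\gamma|\rceil$.
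\item[(b)] If $\eta>2\bar\eta$, then $G(z_{t+1})>G(z_t)$ whenever $G(z_t)>0$.
\end{enumerate}
\end{theorem}

The condition $G(z_t)>0$ is implicit in \cite{AMM}. It excludes only the saddle point, where the iteration is stationary and neither strict inequality can hold.

\paragraph{Linear Convergence}
The proof gives slightly more than (a). For every $\epsilon\in[0,1)$ and $\eta>0$, it shows that
\begin{equation}
G(z_{t+1})\le(1+\gamma')\,G(z_t),\qquad
\gamma'=-\eta\Big(1+\frac1\kappa-2\delta\Big)+\eta^2(1+\sqrt\epsilon)^2\frac{\beta_G}{\alpha_H}. \label{eq:sharp}
\end{equation}
Thus $\epsilon\le\alpha_H/(4\beta_G)$ suffices for linear convergence at small learning rates, whereas Theorem~\ref{thm:main} asks for $\epsilon<\alpha_H/(\kappa^4\beta_G)$.

\paragraph{Runtime Bound}
For exact oracles, the minimum of $\gamma$ over $\eta$ is $-\alpha_H/(\kappa^2\beta_G)$. The minimum of $\gamma'$ is $-(1+1/\kappa)^2\alpha_H/(4\beta_G)$. The two agree when $\kappa=1$. At its optimal learning rate, \eqref{eq:sharp} gives $T_\zeta\le\lceil4(\beta_G/\alpha_H)\log(1/\zeta)\rceil$, without the factor $\kappa^2$.

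\paragraph{Constrained Domains}
Under constraints, $G$ need not be twice differentiable. Since we never differentiate $G$, the convergence argument needs only a small change, given in Appendix~\ref{app:con}.

\begin{proposition}\label{prop:con}
Let $f$ satisfy the hypotheses of Theorem~\ref{thm:main} on $\R^m\times\R^n$. Let $\X$ and $\Y$ be nonempty closed convex sets, and take $G$ and Assumption~\ref{as:oracle} relative to them, with any $\epsilon\in[0,1)$. If $z_0\in\Z$ and $0<\eta\le1$, then all $z_t$ lie in $\Z$ and
\[
G(z_{t+1})\le\Big(1-\eta(1-2\delta-\epsilon)+\eta^2(1+\sqrt\epsilon)^2\frac{\beta_G}{\alpha_H}\Big)G(z_t).
\]
\end{proposition}

\section{Conclusion}

Both parts of the theorem of Akimoto, Miyauchi and Maki follow from one Taylor expansion of the Nikaido--Isoda function and the second derivative test. The same expansion sharpens the rate and covers convex constraints.

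Some limitations remain. Global curvature bounds are still assumed, and Proposition~\ref{prop:con} has no counterpart of statement (b). The learning rate adaptation heuristic of \cite{AMM} is not analyzed here.

\appendix
\section{Proofs}

Norms and gradients below refer to the inner product $\inner{h}{k}=h_x^\T H^*_{x,x}k_x+h_y^\T(-H^*_{y,y})k_y$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The second derivative of $\Phi$ at $p=((x,y),(x',y'))$ in the direction $(h,k)$ is
\begin{align*}
Q_p(h,k)={}&\big[h_x^\T H_{x,x}h_x+2h_x^\T H_{x,y}k_y+k_y^\T H_{y,y}k_y\big]_{(x,y')}\\
&-\big[k_x^\T H_{x,x}k_x+2k_x^\T H_{x,y}h_y+h_y^\T H_{y,y}h_y\big]_{(x',y)}.
\end{align*}
Completing the squares gives $\max_kQ_p(h,k)=h_x^\T G_{x,x}(x,y')h_x+h_y^\T G_{y,y}(x',y)h_y$. So the four hypotheses give, for all $p$ and $h$,
\begin{equation}
Q_p(h,0),\ -Q_p(0,h)\in[\alpha_H,\beta_H]\cdot\norm h^2,\qquad
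\max_kQ_p(h,k)\in[\alpha_G,\beta_G]\cdot\norm h^2. \label{eq:Q}
\end{equation}

Write $z=z_t$ and $G_t=G(z_t)$. Let $\hat z$ maximize $\Phi(z,\cdot)$, and let $g$ be the gradient of $\Phi(\cdot,\hat z)$ at $z$. Then $z_{t+1}=z+\eta v$ with $v=w+r$, where $w=\hat z-z$ is the exact direction and $r=\tilde z_t-\hat z$ is the oracle error. The gradient of $\Phi(z,\cdot)$ vanishes at $\hat z$, so Taylor's formula reads
\begin{equation}
\Phi(z+h,\hat z+k)=G_t+\inner gh+\tfrac12Q_p(h,k) \label{eq:taylor}
\end{equation}
for some $p$ depending on $(h,k)$. We use it four times, each time bounding $Q_p$ by \eqref{eq:Q}.
\begin{itemize}
\item For $(h,k)=(0,-w)$, the left side is $\Phi(z,z)=0$. Hence
\begin{equation}
\alpha_H\norm w^2\le2G_t\le\beta_H\norm w^2. \label{eq:w}
\end{equation}
\item For $(h,k)=(w,0)$, the left side is $\Phi(\hat z,\hat z)=0$. With \eqref{eq:w}, this gives
\begin{equation}
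(1+1/\kappa)\,G_t\le-\inner gw\le(1+\kappa)\,G_t. \label{eq:gw}
\end{equation}
\item For $(h,k)=(0,r)$, the left side is at least $(1-\epsilon)G_t$ by \eqref{eq:oracle}. Hence
\begin{equation}
\alpha_H\norm r^2\le2\epsilon\,G_t. \label{eq:r}
\end{equation}
\item For any $h$, choose $k$ to maximize the left side. Then
\begin{equation}
0\le G(z+h)\le G_t+\inner gh+\tfrac12\beta_G\norm h^2. \label{eq:upper}
\end{equation}
\end{itemize}
At $h=-g/\beta_G$, inequality \eqref{eq:upper} gives $\norm g^2\le2\beta_GG_t$. By \eqref{eq:w}, \eqref{eq:r} and the Cauchy--Schwarz and triangle inequalities,
\begin{equation}
|\inner gr|\le2\delta G_t,\qquad
(1-\sqrt{\kappa\epsilon})\sqrt{2G_t/\beta_H}\le\norm v\le(1+\sqrt\epsilon)\sqrt{2G_t/\alpha_H}. \label{eq:v}
\end{equation}

\emph{Statement (a).} Put $h=\eta v$ in \eqref{eq:upper} and insert \eqref{eq:gw} and \eqref{eq:v}. The result is \eqref{eq:sharp}. Since $\kappa\ge1$ and $0<\eta<2\eta^*$,
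\[
\gamma'\le\gamma=\eta(\eta-2\eta^*)(1+\sqrt\epsilon)^2\beta_G/\alpha_H<0.
\]
Thus $G_{t+1}\le(1+\gamma)G_t\le e^\gamma G_t$, and the last inequality is strict if $G_t>0$. Iterating gives $G_t\le e^{\gamma t}G_0$ and hence the bound on $T_\zeta$.

\emph{Statement (b).} By \eqref{eq:Q} we have $\beta_G\ge\alpha_H$, so the hypothesis on $\epsilon$ implies $\kappa\epsilon<1$. As $G_t>0$, estimates \eqref{eq:gw} and \eqref{eq:v} show that $v\neq0$ and
\[
-\inner gv\le2\kappa(1+\delta)G_t\le\bar\eta\,\alpha_G\norm v^2<\tfrac12\eta\,\alpha_G\norm v^2.
\]
We can therefore choose $c<\alpha_G\norm v^2$ with $\inner gv+\frac12c\eta>0$. Consider
\[
\psi(s,u)=\Phi(z+sv,u)+\tfrac12c\,s(\eta-s),\qquad(s,u)\in[0,\eta]\times\R^{m+n}.
\]
Strong concavity in $u$ and compactness of $[0,\eta]$ give $\psi\le C(1+\norm u)-\frac12\alpha_H\norm u^2$ for some constant $C$, so $\psi$ attains its maximum. Since $\partial_s\psi(0,\hat z)=\inner gv+\frac12c\eta>0$, this maximum exceeds $\psi(0,\hat z)=\max_u\psi(0,u)=G_t$. In particular, it is not attained at $s=0$. Nor is it attained at a point with $0<s<\eta$: there the second derivative of $\psi$ in the direction $(1,k)$ is $Q_{(z+sv,u)}(v,k)-c$, which is positive for some $k$ by \eqref{eq:Q}. So it is attained at $s=\eta$, and $G_{t+1}=\max_u\psi(\eta,u)>G_t$.
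\end{proof}

\subsection{Proof of Proposition~\ref{prop:con}}\label{app:con}

\begin{proof}
The iterates stay in $\Z$ by convexity. Keep the notation above, with $\hat z$ now maximizing $\Phi(z,\cdot)$ over $\Z$, and let $\nu$ be the gradient of $\Phi(z,\cdot)$ at $\hat z$. The right side of \eqref{eq:taylor} gains the term $\inner\nu k$, which is non-positive whenever $\hat z+k\in\Z$. In particular, $\inner\nu w\ge0$ and $\inner\nu r\le0$. The four substitutions now give
\[
\alpha_H\norm w^2\le2G_t,\qquad
\inner gw\le-G_t,\qquad
\tfrac12\alpha_H\norm r^2-\inner\nu r\le\epsilon G_t,
\]
and \eqref{eq:upper} for $z+h\in\Z$. Hence \eqref{eq:r} and the upper bound on $\norm v$ in \eqref{eq:v} still hold.

For any $h\in\R^{m+n}$, the substitution $k=h-w$ gives
\[
0=\Phi(z+h,z+h)\le G_t+\inner{g+\nu}{h}+\tfrac12\beta_G\norm h^2.
\]
Taking $h=-(g+\nu)/\beta_G$ yields $\norm{g+\nu}^2\le2\beta_GG_t$. Therefore
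\[
\inner gv=\inner gw+\inner{g+\nu}{r}-\inner\nu r\le-(1-2\delta-\epsilon)G_t.
\]
The claim follows from \eqref{eq:upper} with $h=\eta v$.
\end{proof}

\end{document}
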